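# On the Minimum Outage of Stop-and-Wait Grant-free Access in Light Traffic

Claude

*Autonomous unpublished manuscript*

***Abstract*—Grant-free (GF) access carries uplink traffic for ultra-reliable and low-latency communication (URLLC). Hong and Ye showed that, under random selection of resource blocks (RBs), its outage probability is raised by 1-persistent retransmission and by queueing behind the stop-and-wait (SAW) channel. This paper asks how much outage is unavoidable. We assume Poisson traffic, one packet on one RB per transmission, and Rayleigh fading with capture, without combining or interference cancellation. We prove a lower bound that allows adaptive RB selection, waiting and reordering, even when the whole channel history is public. Suppose that the deadline permits $K\ge2$ attempts and each user has $H$ parallel SAW channels. Let the per-user rate $\lambda$ vanish and the population grow, with a fixed number of users per RB and a noise failure probability of $O(\lambda^{KH})$. The minimum outage is then of order $\lambda^{KH}$. We find its exact coefficient for the timing of Hong and Ye ($K=2$, $H=1$) and, under an explicit inequality, for other timings. In all remaining cases we find it within a factor of two. For their example of 100 users at 5 packets/s, where random selection needs 84 RBs, we prove that 23 suffice and that 14 are necessary. At 10 packets/s, no number of RBs suffices.**

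***Index Terms*—Ultra-reliable and low-latency communication, grant-free access, stop-and-wait, 1-persistent retransmission, outage lower bound.**

## I. Introduction

URLLC services must deliver sporadic packets within about 1 ms, with an outage probability of at most $10^{-5}$. A scheduling handshake is too slow for this purpose. In GF access, a user equipment (UE) therefore sends its packets to the base station (BS) on shared RBs without asking first.

Under the Reactive strategy, a UE sends a packet once, waits for an acknowledgment (ACK) or a negative acknowledgment (NACK), and resends after a NACK. The round trip typically lasts four transmission time intervals (TTIs) of 1/7 ms. Throughout this time the packet occupies a SAW channel, and later packets may have to queue.

Hong and Ye [1] analyze this strategy with one SAW channel and uniformly random RB selection. They observe that 1-persistent retransmission (1-pR) brings colliding UEs back in the same TTI, and that queueing matters even at very low rates. At 5 packets/s per UE, they find that 40 UEs need 47 RBs and 100 UEs need 84. At 10 packets/s they find no adequate number of RBs. These findings concern one protocol, so they do not tell us whether a better one exists.

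Other analyses also evaluate a given protocol. Ref. [2] treats three GF strategies by stochastic geometry, and Ref. [3] compares them by system-level simulation. Ref. [4] bounds the delay violation probability of a single scheduled link with parallel retransmission processes. On the design side, Ref. [5] reserves lightly loaded channels for later attempts in multichannel ALOHA, Ref. [6] pre-schedules shared retransmission resources, and Ref. [7] assigns repetition patterns in which two UEs meet at most once. To our knowledge, no earlier work determines the best possible outage when contention and SAW queues are both present.

### A. Our Work

We minimize the outage over the class of protocols defined in Section II, which contains the protocol of [1]. In light traffic the dominant losses have a simple form. Either a burst overflows the SAW channels of its UE, or the first packet of a slightly smaller burst fails and wastes a transmission that the burst needed. A UE can avoid collisions by waiting for a private turn, but waiting makes an overflow more likely and may leave no time to recover from noise. The optimum balances these costs.

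Our contributions are the following.

1. We prove a lower bound for every number of UEs and RBs, under a mild limit on the per-UE rate (Theorem 1).
2. We find the minimum outage to leading order when the traffic is light, the noise is correspondingly weak, and the population is large with a fixed number of UEs per RB (Theorem 2). The coefficient is exact for the timing of [1] and under an explicit inequality, and is otherwise known within a factor of two. With one SAW channel, our protocols need only ACK/NACK feedback. With several, the NACK also names the retransmission RB.
3. For the parameters of [1], we reduce each of its four RB requirements by a factor of more than 3.6 and bound the room that remains. We also prove that 10 packets/s is infeasible throughout the class (Theorem 3).

Our protocols borrow the lightly loaded pools of [5], [6] and the idea of limited overlap from [7]. Counting small clusters of arrivals is the standard light-traffic method [8], and the lower bound uses the rectangle property of communication protocols [9].

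Section II gives the model. Section III derives the lower bound, and Section IV constructs the protocols. Section V applies the results to the system of [1], and Section VI concludes.

## II. System Model and Assumptions

A fixed group of $N$ UEs shares $B$ RBs in each TTI $t=1,2,\dots$. A packet *arrives at* $t$ if $t$ is the first TTI in which it can be sent. Its *age* in TTI $s$ is $s-t$. It is *lost* unless it is sent successfully at an age of at most $d$, and it is *overdue* at greater ages.

The channel is that of [1]. All transmissions have mean signal-to-noise ratio $\rho$. The power gains are $\mathrm{Exp}(1)$, independent over UEs, RBs and TTIs. A transmission succeeds if its signal to interference plus noise ratio exceeds $\mu$. With $h$ other transmissions on its RB, it therefore succeeds with probability

$$
(1-\nu)(1-c)^h,\qquad \nu=1-e^{-\mu/\rho},\qquad c=\frac{\mu}{1+\mu}.\tag{1}
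$$

We assume the following.

- **A1.** The numbers of arrivals per UE and TTI are independent Poisson variables of mean $\lambda$, independent of the gains.
- **A2.** A transmission carries one undelivered packet on one RB. It holds that packet, and one of the UE's $H$ SAW channels, for $T\le d$ TTIs. Several channels may start transmissions in the same TTI, on distinct RBs.
- **A3.** The action of a UE in TTI $s$ is any function of its identity, its own arrivals up to $s$, and the *public history* $\mathcal F_s$. This history consists of an independent random seed, all gains before $s$, and the list of which UE used which RB in each TTI before $s$.
- **A4.** An overdue packet may be discarded or sent. Given $\mathcal F_s$, whether and where it is sent does not depend on packets that arrived after its last timely TTI.

A3 covers random and preassigned RBs, backoff, reordering, and retransmissions scheduled by the BS. A4 prevents overdue packets from serving as scheduling requests.

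The protocol of [1] satisfies these assumptions with $T=4$ and $H=1$. Its user-plane delay equals the age at success plus two TTIs plus an alignment delay in $(0,1)$. The limit of 7 TTIs thus corresponds to $d=4$.

The outage probability $P_o$ is the upper limit, as $\tau\to\infty$, of the expected number of lost packets among those arriving by $\tau$, divided by $N\lambda\tau$. Let $P_o^*$ be its infimum over all protocols. Define

$$
K=\lfloor d/T\rfloor+1,\qquad r=KT-d,\qquad J=KH.\tag{2}
$$

Then $K\ge2$ and $1\le r\le T$. A packet has at most $K$ timely attempts, and a UE can start at most $J$ transmissions in any $d+r$ consecutive TTIs. Our results involve the constants

$$
a_0=\frac{r^{J+1}-(r-1)^{J+1}}{(J+1)!},\qquad
a=\frac{r^{J}-(r-1)^{J}}{J!},\qquad
b=\frac{(r-1)^{J-1}}{(J-1)!}.\tag{3}
$$

The mean value theorem gives $a\ge b$.

## III. Effect of Stop-and-Wait Queueing

Fix any protocol, assume $\lambda\le1/(d+1)$, and put $\Delta=d+r-1$. We first show that delaying an isolated packet, or letting it fail, exposes its UE to losses. We then show that a shortage of RBs forces delays or failures.

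### A. Losses Following an Isolated Packet

Give an arrival pattern with $n_i$ packets in TTI $i$ the *weight* $\prod_i1/n_i!$. On a window of $h$ TTIs, a pattern of $p$ packets has probability $e^{-h\lambda}\lambda^p$ times its weight. The weights of all such patterns sum to $h^p/p!$.

Describe a pattern by its offsets $0=t_1\le t_2\le\cdots$. For $0\le w\le d$, define two families:

- $\mathcal O_w$ consists of the patterns of $J+1$ packets with $t_{J+1}\le\min(w,t_2)+r-1$.
- $\mathcal Q_w$ consists of the patterns of $J$ packets with $w<t_2$ and $t_J\le w+r-1$.

The family $\mathcal O_0$ has weight $a_0$. A pattern lies in $\mathcal O_w\setminus\mathcal O_{w-1}$ exactly when its last $J$ packets lie in $[w,w+r-1]$ and at least one is at the right end. These patterns have weight $a$. Hence

$$
\mathrm{weight}(\mathcal O_w)=a_0+aw,\qquad \mathrm{weight}(\mathcal Q_w)=b.\tag{4}
$$

For a UE $u$ and $t>\Delta$, let $E_{u,t}$ be the event that $u$ has no arrival in $[t-\Delta,t-1]$, has an arrival at $t$, and loses a packet that arrives in $[t,t+\Delta]$. If $E_{u,t}$ and $E_{u,t'}$ both occur with $t<t'$, then $t'-t>\Delta$. The number of lost packets is therefore at least the number of these events.

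Condition on all randomness except the arrivals of $u$ in $[t-\Delta,t+\Delta]$. In the *reference run*, this window contains one packet, which arrives at $t$. Let $W$ be its age when first sent, with $W=\infty$ if it is not sent by age $d$. For finite $W$, let $Z$ indicate that this transmission fails.

A run with further packets in $[t,t+\Delta]$ agrees with the reference run before the second packet arrives. Each of the following patterns therefore causes $E_{u,t}$.

1. *Any pattern in $\mathcal O_W$, if $W<\infty$.* None of its packets is sent before offset $\min(W,t_2)$, and all are due by offset $\min(W,t_2)+d+r-1$. There is room for only $J$ of the $J+1$ packets.
2. *Any pattern in $\mathcal Q_W$, if $W\le d-T$ and $Z=1$.* The transmission at offset $W$ still fails. At most $J-1$ others fit in $[W,W+d+r-1]$, while $J$ are needed.
3. *The single packet, if $W=\infty$, or if $d-T<W\le d$ and $Z=1$.* This packet is itself lost.

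These patterns have $J+1$, $J$ and one packet respectively, so they are distinct. Set

$$
\gamma_w=\begin{cases}b/\lambda,&w\le d-T,\\ \lambda^{-J},&w>d-T,\end{cases}
\qquad
\Gamma_{u,t}=\begin{cases}a_0+aW+\gamma_WZ,&W<\infty,\\ \lambda^{-J},&W=\infty.\end{cases}\tag{5}
$$

Since $(r-1)\lambda\le1$, the sequence $\gamma_w$ is nondecreasing. Adding the probabilities of the patterns and removing the conditioning gives

$$
\Pr\{E_{u,t}\}\ge\kappa\lambda^{J+1}\,\mathbb E[\Gamma_{u,t}],\qquad \kappa=e^{-(2\Delta+1)\lambda}.\tag{6}
$$

### B. Attempt Rates on an RB

Fix an RB and a TTI $s>\Delta+d$. For $0\le w\le d$, let $S_{u,w}$ be the event that $u$ has one arrival at $s-w$, has no other arrival in $[s-w-\Delta,s]$, and first sends this packet in TTI $s$ on the fixed RB. For a given $u$, these events are disjoint.

The UEs are conditionally independent given $\mathcal F_s$. To see this, fix the seed, the past gains and a list of past transmissions. Let $R_u$ be the set of arrival sequences up to $s$ for which $u$, when shown the successive prefixes of the list, transmits as the list says. The list occurs exactly when the sequence of every $u$ lies in $R_u$. Given $\mathcal F_s$, the sequences are thus independent, and each has its original law conditioned on $R_u$.

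Next, take a sequence in $R_u$ that realizes $S_{u,w}$ and delete its packet at $s-w$. The behavior of $u$ before $s-w$ does not change. In $[s-w,s-1]$, the UE sends only overdue packets under either sequence, because $\Delta\ge d$. By A4 it sends them in the same way. The new sequence therefore lies in $R_u$. Deletion is injective and divides the probability of a sequence by $\lambda$, so

$$
y_{u,w}:=\Pr\{S_{u,w}\mid\mathcal F_s\}/\lambda\in[0,1].\tag{7}
$$

By (1) and conditional independence, the transmission in $S_{u,w}$ fails with conditional probability at least

$$
q_u(y)=1-(1-\nu)\prod_{v\ne u}\Big(1-c\lambda\sum_wy_{v,w}\Big).\tag{8}
$$

A *profile* is a possibly empty list $L=(L_1,\dots,L_m)$ of integers in $[1,d+1]$. Its *size* is $|L|=\sum_iL_i$. It describes an RB on which $m$ UEs may transmit, with the $i$-th using it for packets of ages $0,\dots,L_i-1$. Define

$$
C_\lambda(L)=\sum_{i=1}^m\sum_{w=0}^{L_i-1}(aw+\gamma_wq_i),\qquad
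q_i=1-(1-\nu)\prod_{j\ne i}(1-c\lambda L_j),\tag{9}
$$

$$
\Psi_\lambda(\theta)=\sup_L\{\theta|L|-C_\lambda(L)\}.\tag{10}
$$

The function $\sum_{u,w}y_{u,w}[\theta-aw-\gamma_wq_u(y)]$ is affine in each coordinate of $y$. Its maximum on the unit cube is therefore attained at a 0–1 point. Moving the ones of each UE to the smallest ages does not decrease its value, and yields a profile. Taking expectations, we obtain

$$
\sum_{u,w}\mathbb E\big[\mathbf 1_{S_{u,w}}\big(\theta-aw-\gamma_w\mathbf 1_{\{\text{the transmission fails}\}}\big)\big]\le\lambda\Psi_\lambda(\theta).\tag{11}
$$

The arrival pattern required by $S_{u,w}$ has probability $\lambda\kappa_w$, where $\kappa_w=e^{-(\Delta+w+1)\lambda}\in[\kappa,1]$. It is independent of the reference run of $(u,s-w)$. When it occurs, the actual run agrees with that reference run through TTI $s$. Summing (11) over all RBs and over $\tau$ TTIs thus gives

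$$
\sum_{u,t}\mathbb E\big[\mathbf 1_{\{W<\infty\}}\kappa_W(\theta-aW-\gamma_WZ)\big]\le\tau B\Psi_\lambda(\theta)+O(1),
$$

where the boundary term is bounded in $\tau$.

Let $0\le\theta\le\lambda^{-J}-a_0$. The quantity in square brackets is then at least $a_0+\kappa\theta-\Gamma_{u,t}$, for both finite and infinite $W$. Substituting in (6) and dividing by $N\lambda\tau$ proves our first result.

**Theorem 1.** *Assume A1–A4 and $\lambda\le1/(d+1)$. For all $N$ and $B$, and every $0\le\theta\le\lambda^{-J}-a_0$,*

$$
P_o^*\ge\kappa\lambda^J\Big[a_0+\kappa\theta-\frac BN\Psi_\lambda(\theta)\Big].\tag{12}
$$

Since $\Psi_\lambda(0)=0$, the choice $\theta=0$ gives a floor of $\kappa a_0\lambda^J$ that no bandwidth removes.

## IV. Outage Performance Analysis

In this section $T$, $d$, $H$ and $\mu$ are fixed. We consider any sequence of systems with

$$
\lambda\to0,\qquad N\to\infty,\qquad N/B\to x\in[1,\infty),\qquad \nu/\lambda^J\to\eta\in[0,\infty).\tag{13}
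$$

No relation between $N$ and $\lambda$ is required. The ideal channel of [1] has $\eta=0$.

### A. Limit of the Lower Bound

Put $\ell=d-T+1$. Call a profile *admissible* if $m\le1$ or all $L_i\le\ell$. In other words, a packet too old to be resent must have its RB to itself.

If $L$ is not admissible, then (9) contains a term of at least $c\lambda^{1-J}$, so $C_\lambda(L)\to\infty$. If $L$ is admissible and has size $n$, then $C_\lambda(L)$ tends to

$$
C(L)=\sum_i\Big[\frac a2L_i(L_i-1)+cbL_i(n-L_i)+\eta(L_i-\ell)^+\Big].\tag{14}
$$

Let $\varphi(n)$ be the least value of $C(L)$ over admissible profiles of size $n$. Let $\Phi$ be the largest convex function on $[0,\infty)$ that is at most $\varphi$ at the integers. Let $\psi$ be the linear interpolation of $n(n-1)$ between integers.

We have $\sum_i[L_i(L_i-1)+L_i(n-L_i)]=n(n-1)$, and the profile $(1,\dots,1)$ costs $cb\,n(n-1)$. Hence

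$$
\min(a/2,cb)\,\psi\le\Phi\le cb\,\psi.\tag{15}
$$

Suppose $b>0$, and let $\theta\ge0$ be a supporting slope of $\Phi$ at $x$. Choose $n_0$ with $cb(n_0-d-1)>\theta$. Every profile of size at least $n_0$ satisfies

$$
\frac{C_\lambda(L)}{|L|}\ge\frac b\lambda\Big(1-e^{-c\lambda(n_0-d-1)}\Big),
$$

and the right side exceeds $\theta$ for small $\lambda$. Only finitely many profiles therefore matter in (10), and

$$
\limsup\Psi_\lambda(\theta)\le\sup_n\{\theta n-\varphi(n)\}\le\theta x-\Phi(x).
$$

Theorem 1 now gives

$$
\liminf P_o^*/\lambda^J\ge a_0+\Phi(x)/x.\tag{16}
$$

If $b=0$, then $\Phi=0$ and (16) follows from $\theta=0$.

### B. A Protocol for a Given Profile

Fix an admissible profile $L$ of size $n\ge1$. Assume that either $J=2$ or $L=(1,\dots,1)$.

A *team* consists of $n$ UEs that share one *primary* RB. It is divided into subgroups of sizes $L_1,\dots,L_m$. Within each subgroup, a *turn* rotates among the members, one per TTI.

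Introduce $P=(J+1)K$ labels $(j,k)$, with $1\le j\le J+1$ and $1\le k\le K$. A *block* consists of $M^P$ teams indexed by $z\in\{1,\dots,M\}^P$, with one coordinate for each label. A UE is a pair $(g,z)$, where $g$ is its position in its team. For each label, the $M$ UEs that have the same $g$ and whose indices agree outside that coordinate share an *auxiliary* RB. This uses $P/M$ auxiliary RBs per UE.

The primary and auxiliary RBs have two properties.

- **G1.** Two UEs share at most one of these RBs.
- **G2.** If $u$ and $v$ share an auxiliary RB, then any other member of the team of $v$ shares none of these RBs with $u$. Indeed, it differs from $u$ in both $g$ and $z$.

Cut the arrivals of each UE into *bursts* wherever consecutive arrivals are at least $d+T$ TTIs apart. Number the packets of a burst in order of arrival, and call the first the *leader*. The rules are as follows.

1. The leader waits for the first turn $s$ of its UE at or after its arrival. If no second packet has arrived by $s$, the leader is sent at $s$ on the primary RB. Otherwise it is sent in the TTI in which the second packet arrives.
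2. Packets $2,\dots,J+1$ are sent in order as soon as a SAW channel is free. Later packets of the burst, and overdue packets, are discarded.
3. A failed packet keeps its SAW channel and is resent $T$ TTIs later, unless it is then overdue.
4. Except for the primary transmission in rule 1, attempt $k$ of packet $j$ uses the auxiliary RB with label $(j,k)$. If $H\ge2$, retransmissions instead use $J+1$ further RBs of the block. The BS assigns these in its NACKs, without conflicts whenever possible.

For $H=1$, a UE needs only its own ACKs and NACKs. For every $H$, all its SAW channels are free when a burst begins.

### C. Losses of the Protocol

Cut the merged arrivals of a block into *episodes*, again at gaps of at least $d+T$. Different episodes do not interact. The implied constants below may depend on $L$ and $M$.

If a packet belongs to an episode of at least $J+2$ packets, then $J+1$ other packets arrive within $(J+1)(d+T)$ TTIs of it. Such packets arrive at rate $O(\lambda^{J+2})$, and we count them all as lost.

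Now consider an episode of at most $J+1$ packets, and first suppose that there is no noise. RBs assigned by the BS then never fail. Take a burst of a UE $u$ with $p$ packets and $f$ failed transmissions.

The failures occur on distinct RBs. Choose one interfering UE for each. By G1 these UEs are distinct, and each has a packet in the episode. Suppose that one of them, $v$, interferes on an auxiliary RB. Then either $v$ has two packets, or its only packet failed earlier on its primary RB because of a teammate. By G2 that teammate is neither $u$ nor a chosen UE. In both cases the episode contains a further packet. Therefore

$$
p+f\le J+1,\qquad\text{and}\qquad p+f\le J\ \text{ if the burst has a failure on an auxiliary RB}.\tag{17}
$$

*Step 1: every packet that is sent is delivered.* Suppose instead that packet $j$ is sent but lost. Its last transmission fails at an age greater than $d-T$. On the primary RB, such an age requires $L_i>\ell$. Admissibility then gives $m=1$, so there is no interferer. The failure is thus on an auxiliary RB, and $p+f\le J$. We distinguish three cases.

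- *$J=2$.* The use of an auxiliary RB requires a second packet or an earlier failure. Hence $p+f\ge3$, a contradiction.
- *$L=(1,\dots,1)$ and $H=1$.* The channel is held by packets $1,\dots,j$ during all $d+1$ timely TTIs of packet $j$. This takes at least $K$ transmissions, of which at most $j-1$ succeed. Hence $p+f\ge K+1=J+1$, a contradiction.
- *$L=(1,\dots,1)$ and $H\ge2$.* The failure is a first attempt, so its interferer has at least $j$ packets. Packet $j$ waited more than $d-T\ge(K-2)T$ TTIs while earlier packets held all channels. Thus $j\ge H+1$, and counting their transmissions gives $(j-1)+(f-1)\ge(K-1)H$. The episode has at least $j+(f-1)+j\ge J+2$ packets, a contradiction.

*Step 2: packets that are never sent.* Suppose that packet $j$ is never sent. Then $j\ge2$, and earlier packets hold all $H$ channels during its $d+1$ timely TTIs. Each channel needs at least $K$ transmissions to do so, which gives $(j-1)+f\ge J$.

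By (17), equality holds, $j=p$, and no auxiliary transmission of the burst fails. So only the last packet of the burst is lost, and $f\le1$. Each channel carries exactly $K$ transmissions. They run back to back, since $K-1$ of them cannot cover $d+1$ TTIs.

Let $0=t_1\le\dots\le t_p$ be the offsets of the burst, and let $w$ be the offset of the leader's turn. The leader is first sent at offset $\min(w,t_2)$. Its channel is still held at offset $t_p+d$, so

$$
t_p\le\min(w,t_2)+KT-1-d=\min(w,t_2)+r-1.
$$

If $f=0$, then $p=J+1$ and the pattern lies in $\mathcal O_w$. If $f=1$, the failure is on the primary RB, so $w<t_2$ and $p=J$. The pattern then lies in $\mathcal Q_w$, and the only other packet of the episode is the teammate's leader that caused the failure.

*Step 3: counting.* Let $u$ belong to subgroup $i$, and fix the arrival TTI of its leader. By (4), the case $f=0$ has probability at most $(a_0+aw)\lambda^{J+1}$. In the case $f=1$, there are $n-L_i$ choices for the teammate and its arrival TTI, and the collision defeats $u$ with probability $c$. This case has probability at most $cb(n-L_i)\lambda^{J+1}$. In every TTI, the members of subgroup $i$ take each of the values $w=0,\dots,L_i-1$ once.

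Now restore the noise, keeping the same gains. By (1), it changes the course of an episode of at most $J+1$ packets with probability at most $K(J+1)\nu$. Episodes of two or more packets therefore add a loss rate of $O(\lambda^2\nu)=O(\lambda^{J+2})$. A packet alone in its episode is lost with probability $\nu$ if $w\ge\ell$, and at most $\nu^2$ otherwise.

Comparing with (14), the loss rate per team and TTI is at most

$$
\lambda^{J+1}\big[na_0+C(L)+o(1)\big].\tag{18}
$$

The same argument applies if some UEs of the block have no traffic.

### D. Minimum Outage Probability

Fix $x'>x$. Take two profiles $L'$ and $L''$ covered by Section IV-B, and $\alpha\in[0,1]$, such that $x'=\alpha|L'|+(1-\alpha)|L''|$. Form $\alpha N/x'$ teams of the first kind and $(1-\alpha)N/x'$ of the second. Round both numbers up to whole blocks, and leave surplus positions empty.

This uses at most $N/x'+2NP/M+O(1)$ RBs. For a large fixed $M$, that number is eventually below $B$. Distinct blocks use distinct RBs, so (18) gives

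$$
\limsup P_o^*/\lambda^J\le a_0+\frac{\alpha C(L')+(1-\alpha)C(L'')}{x'}.
$$

All-ones profiles of consecutive sizes make the numerator equal to $cb\,\psi(x')$. By (15), this is $\Phi(x')$ whenever $a\ge2cb$.

If $J=2$ and $a<2cb$, all admissible profiles are available. Here $\varphi$ grows quadratically and $\varphi(0)=\varphi(1)=0$. So $\Phi$ is piecewise linear, and two nonempty profiles make the numerator equal to $\Phi(x')$.

Letting $x'\downarrow x$ and combining with (16) proves the main result.

**Theorem 2.** *Assume A1–A4 and (13). If $J=2$ or $a\ge2cb$, then*

$$
P_o^*=\Big[a_0+\frac{\Phi(x)}x+o(1)\Big]\lambda^{KH}.\tag{19}
$$

*In every case,*

$$
a_0+\frac{\Phi(x)}x\le\liminf\frac{P_o^*}{\lambda^{KH}}\le\limsup\frac{P_o^*}{\lambda^{KH}}\le a_0+\frac{cb\,\psi(x)}x.
$$

*The upper bounds are approached by protocols with 1-pR. These use only private ACK/NACK feedback if $H=1$, and retransmission RBs assigned by the BS if $H\ge2$.*

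By (15), the two outer bounds differ by a factor of at most $\max(1,2cb/a)<2$.

Wherever (19) applies, backing off a retransmission cannot improve the leading term. If also $H=1$, neither can any feedback about the channel history. The repeated collisions identified in [1] disappear from that term at the cost of a vanishing fraction of the RBs, whereas the queueing losses remain.

## V. Numerical Discussions

We now take $T=4$, as in [1]. The bounds below are proved, and do not rely on simulation.

### A. Effect of the Deadline and the Number of SAW Channels

The threshold $\mu=4$ dB of [1] gives $2c<1.431$. For $r=1$ we have $b=0$. For $r\ge2$,

$$
\frac ab=\frac1J\sum_{i=0}^{J-1}\Big(\frac r{r-1}\Big)^i,
$$

which increases with $J$ and decreases with $r$. It equals $19/12$ at $(r,J)=(3,3)$ and $175/108$ at $(4,4)$, and both values exceed $2c$.

Formula (19) therefore holds for every $d\ge4$ and every $H$, except possibly $(d,H)=(8,1)$. In that case $a/b=37/27$, and the two bounds differ by less than 5%.

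### B. Effect of Waiting Before the First Transmission

For $d=4$ and $H=1$ we have $a_0=37/6$, $a=7/2$, $b=3$ and $\ell=1$. Hence, for $n\ge1$,

$$
\varphi(n)=\min\Big\{3c\,n(n-1),\ \tfrac74n(n-1)+\eta(n-1)\Big\},
$$

where the second option is available only for $n\le5$. In the first option $n$ UEs contend for an RB, and in the second they take turns on it. Contention is optimal for all $x$ when $\mu\le7/5$.

For $\mu=4$ dB, $\eta=0$ and $x=5$, taking turns is better, and $P_o^*\sim(79/6)\lambda^2\approx13.17\lambda^2$. A protocol that always sends an isolated packet at once has $W=0$, so only all-ones profiles arise in Section III. Its coefficient is at least $37/6+12c>14.7$. Immediate first transmission can thus be strictly suboptimal, although immediate retransmission is optimal.

### C. Applications in System Design

Let $B^*$ be the least number of RBs for which some protocol achieves $P_o\le10^{-5}$. Appendix A derives the following bounds for finite systems.

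**Theorem 3.** *Assume A1–A4 with the parameters of [1]: $T=d=4$, $H=1$, a TTI of 1/7 ms, $\mu=4$ dB and $\rho=52$ dB. At 5 packets/s per UE, for every $N$,*

$$
0.133N\le B^*\le\lceil N/6\rceil+6\lceil N/360\rceil,
$$

*and the upper bound needs only ACK/NACK feedback. At 10 packets/s per UE, $P_o^*>1.23\times10^{-5}$ for every $N$ and $B$.*

**Table I.** RBs required at 5 packets/s per UE.

| $N$ | Random selection [1] | Sufficient | Necessary |
|---|---|---|---|
| 40 | 47 | 13 | 6 |
| 60 | 60 | 16 | 8 |
| 80 | 73 | 20 | 11 |
| 100 | 84 | 23 | 14 |

Table I shows that more than 70% of the bandwidth needed by random selection can be saved. We have not determined $B^*$ exactly. Six RBs of each remaining gap form the auxiliary pool, whose relative cost becomes small only for large $N$.

## VI. Conclusion

We have bounded the outage of SAW grant-free access over all protocols satisfying A1–A4, and found its leading term in the limit (13) when $J=2$ or $a\ge2cb$. For the system of [1], the findings are:

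a) With preassigned RBs, 1-pR is optimal to leading order in this limit.

b) At 5 packets/s, 100 UEs need between 14 and 23 RBs, compared with 84 under random selection.

c) No protocol in the class supports 10 packets/s.

The exact coefficient remains open when $J\ge3$ and $a<2cb$. Strategies that send several copies per attempt, such as K-repetition, lie outside the model.

## Appendix A: Derivation of Theorem 3

Here $J=2$, $\Delta=7$, $0.71525<c<0.71526$ and $1.58\times10^{-5}<\nu<1.585\times10^{-5}$.

At 10 packets/s, $\lambda=1/700$. Theorem 1 with $\theta=0$ gives

$$
P_o^*\ge e^{-15/700}\cdot\frac{37}{6}\cdot700^{-2}>1.23\times10^{-5}.
$$

From now on $\lambda=1/1400$, so that $10^{-5}=19.6\lambda^2$ and $30.9<\nu/\lambda^2<31.1$.

*Necessity.* Take $\theta=30$. Every term of (9) with $w\ge1$ is at least $3.5+\nu/\lambda^2>\theta$. Reducing all $L_i$ to 1 removes these terms and does not raise any $q_i$. So only all-ones profiles matter in (10).

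In such a profile of size $n$, each UE costs at least $4200[1-(1-c\lambda)^{n-1}]$. For $n\le16$ this is at least $3c(1-7c\lambda)(n-1)\ge2.138(n-1)$. For $n\ge16$ it exceeds 30. Hence

$$
\Psi_\lambda(30)\le\max_{n\in\mathbb N}\,n[30-2.138(n-1)]<120.3.
$$

Since $\kappa>0.9893$, inequality (12) and $P_o\le19.6\lambda^2$ imply $35.84-120.3B/N\le19.82$. Thus $B/N>0.133$.

*Sufficiency.* It is enough to treat $N\le360$, since a larger population can be split into groups of 360 and a remainder. Arrange the UEs in six columns and $\lceil N/6\rceil\le60$ rows. Give one RB to each row and one to each column.

Each UE serves its packets in order, as soon as its channel is free, and discards overdue ones. A packet that is the only arrival of its UE in its TTI, and is sent at age 0, uses the row RB. If it fails there, it is resent four TTIs later. All other transmissions use the column RB, after which the packet leaves the buffer whatever the outcome. The transmission times of different rows are therefore independent of each other and of the gains on column RBs.

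Fix a UE with arrival counts $A(t)$. Let $X(t)$ indicate that its transmission on the row RB at $t$ would fail if every other UE of the row with an arrival at $t$ also sent there. The $X(t)$ are i.i.d. and independent of $A$, with mean

$$
q\le\nu+5c\lambda<3.6\lambda.
$$

The packets arriving at $t$ make at most $U(t)=A(t)+X(t)\mathbf 1_{\{A(t)=1\}}$ transmissions. Let $\pi_j$ be the probability that $U$ sums to at least $j+1$ over $4j$ given TTIs. Counting triples and pairs of packets gives

$$
\pi_2\le(8\lambda)^3/6+56\lambda^2q<0.206\lambda^2.
$$

For $\zeta=200$, we have $(\mathbb E[\zeta^{U(t)}])^4\le\exp(4\lambda\zeta+4\lambda q\zeta^2)<2.4$. Markov's inequality gives $\pi_j\le0.012^j/200$. Using this for $j\ge3$,

$$
\sum_{j\ge2}\pi_j<0.23\lambda^2.\tag{A-1}
$$

A *chain* is a maximal sequence of transmissions of the UE spaced exactly four TTIs apart. The channel is idle just before a chain starts, so no packet of the chain arrived before its start. There are two kinds of loss.

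First, a packet arriving at $t$ may never be sent. Earlier packets then hold the channel throughout $[t,t+4]$. So some TTI $s\in[t+1,t+4]$ carries transmission number $j+1$ of a chain, with $j\ge1$. The packets of these $j+1$ transmissions arrived in $[t-4j+1,t]$.

By the Poisson property, the other arrivals seen by a given packet have their original law. The cases $j\ge2$ therefore contribute at most (A-1) to $P_o$. If $j=1$, there are two possibilities:

- The packet is the last of three arrivals within four TTIs. Such triples end at rate $(4^3-3^3)\lambda^3/6$, which contributes $(37/6)\lambda^2$.
- A packet that arrived alone in $[t-3,t-1]$ failed on the row RB. This contributes at most $3\lambda q<10.8\lambda^2$.

Second, a packet may fail on the column RB. If the UE uses that RB at $s$ for a packet of age 0, then $A(s)\ge2$. For a packet of positive age, the transmission is number $j+1$ of a chain, with $j\ge1$. Then $U(s-4j)\ge1$, and $U$ sums to at least $j+1$ on $[s-4j,s-1]$. The UE thus uses the column RB at $s$ with probability at most

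$$
\xi=\tfrac12\lambda^2+\big(\tfrac72\lambda^2+\lambda q\big)+\sum_{j\ge2}\pi_j<7.83\lambda^2.
$$

By (1) and the independence of the rows, such a transmission fails with probability at most $\nu+59c\xi$. These losses contribute at most $\xi(\nu+59c\xi)/\lambda<2.03\lambda^2$. In total,

$$
P_o<\big(\tfrac{37}6+10.8+0.23+2.03\big)\lambda^2<19.3\lambda^2<10^{-5}.\qquad\blacksquare
$$
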